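\documentclass{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gen}{\overline{\mathrm{gen}}}
\newcommand{\ISKL}{I_{\mathrm{SKL}}}
\newcommand{\LE}{L_{\mathrm{E}}}
\newcommand{\LP}{L_{\mathrm{P}}}
\newcommand{\barLE}{\bar{L}_{\mathrm{E}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Why Does Symmetrized KL Information Give the Generalization Error
of the Semi-Supervised Gibbs Algorithm?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the formula of He, Aminian, Bu, Rodrigues and Tan
for the expected generalization error (gen-error) of the Gibbs algorithm
trained on labeled and pseudo-labeled data. The formula is the expectation of
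one pointwise identity: Bayes' rule for the odds of the labeled dataset against
an independent copy. This identity has four terms, and their means are, by
definition, the four terms of the formula. The proof therefore needs no
auxiliary lemma, and it applies whenever the right-hand side of the formula is
defined. The same argument yields a version for deterministic pseudo-labels,
where the two information terms are typically infinite. We illustrate that
version on mean estimation.
\end{abstract}

\section{Introduction}

In semi-supervised learning (SSL) with pseudo-labeling, the labeled data are
used twice. They first train a rule that labels the unlabeled data, and they
then join these pseudo-labeled data in training the final model. The two
training sets are thus dependent, and an analysis of overfitting has to account
for this.

\citet[Theorem~1]{he2023} did so exactly for the Gibbs algorithm. Up to a scale
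factor, they showed that its expected generalization error (gen-error) is a
difference of two symmetrized KL informations plus a correction involving the
partition function. Their proof rewrites the informations as differences of
expected log-likelihoods, expands these, and cancels the expectations that
occur twice.

In this paper, we show that these intermediate steps can be dropped. Instead of
expanding the law of the hypothesis given the data, we look at the law of the
labeled dataset given everything else. Only its dependence on that dataset
matters, so we need it only up to a constant factor. Comparing its values at
the true dataset and at an independent copy produces the formula term by term.

The contributions are the following.
\begin{itemize}
\item We prove the theorem of \citet{he2023} at full strength, directly from
the definitions. The loss may be unbounded, the prior may be improper, and the
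samples need not be i.i.d.
\item We write the difference of the two informations as a single average KL
divergence between Gibbs posteriors. In this form the result also covers
deterministic pseudo-labels, and the mean estimation example of
\citet{he2023} takes a few lines.
\end{itemize}

\section{Related Works}

\textbf{Exact formulas for the Gibbs algorithm:}
\citet{aminian2021,aminian2024} identified the gen-error of the supervised
Gibbs algorithm with a symmetrized KL information, and \citet{bu2022} obtained
a conditional version for transfer learning. \citet{he2023} extended their
method to dependent datasets. Theirs is the only earlier proof of
Theorem~\ref{thm:main} that we know, and Section~\ref{sec:compare} compares it
with ours. \citet{perlaza2024} derive many exact formulas for supervised
learning from identities for the change of the risk under a change of measure.

\medskip\noindent
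\textbf{Ghost samples and likelihood ratios:}
The two devices we use are classical: an independent ``ghost'' copy of the
sample, and the odds form of Bayes' rule. The closest precedent for our
argument is \citet[Theorem~1]{wang2016}, who used a ghost sample to equate the
gen-error of a supervised Gibbs posterior with an average KL divergence between
two such posteriors. Formulas of this kind also appear in \citet{aminian2024}
and \citet{perlaza2024}, and Proposition~\ref{prop:hard} is their
semi-supervised counterpart. In a similar spirit, \citet{dymetman2026} develops
basic facts about exponential families by averaging one log-ratio. Our
observation is that taking the ratio in the posterior of the \emph{labeled
dataset} produces both information terms of \citet{he2023} at once.

\section{Semi-Supervised Gibbs Learning Via Bayes' Rule}

\subsection{Problem Formulation}

Let $S=\{(X_i,Y_i)\}_{i=1}^n$ and $U=\{(X_j,\hat Y_j)\}_{j=n+1}^{n+m}$ be the
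labeled and pseudo-labeled datasets, with entries in
$\mathcal Z=\R^d\times[K]$. They are written $S_{\mathrm l}$ and
$\hat S_{\mathrm u}$ in \citet{he2023}. We allow any joint law $P_{S,U}$, and
hence any pseudo-labeling method.

Fix a hypothesis space $\mathcal W$ and a measurable loss
$l:\mathcal W\times\mathcal Z\to[0,\infty)$. The \emph{empirical risk}
$\LE(w,s)$ is the average of $l(w,\cdot)$ over a dataset $s$, and the
\emph{population risk} is $\LP(w):=\E[\LE(w,S)]$. Given a mixing weight
$\eta\ge0$ and an inverse temperature $\alpha>0$, put
\[
\barLE(w,s,u):=\frac{\LE(w,s)+\eta\LE(w,u)}{1+\eta},
\qquad \beta:=\frac{\alpha}{1+\eta}.
\]
On input $(S,U)=(s,u)$, the \emph{Gibbs algorithm} draws $W$ from the law
$G_{s,u}$ whose density with respect to the prior $\pi$ is
\begin{equation}\label{eq:gibbs}
g(s,u,w):=\frac{e^{-\alpha\barLE(w,s,u)}}{\Lambda(s,u)},
\qquad
\Lambda(s,u):=\int e^{-\alpha\barLE(w,s,u)}\,\pi(\mathrm dw).
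\end{equation}
The prior may be any $\sigma$-finite measure for which $0<\Lambda<\infty$;
every probability measure qualifies. The \emph{expected gen-error} is
\begin{equation}\label{eq:gen}
\gen:=\E[\LP(W)-\LE(W,S)].
\end{equation}

Let $T$ be a random variable such that $P_{S,T}$ and $P_S\otimes P_T$ are
mutually absolutely continuous, and let
$\rho=\mathrm dP_{S,T}/\mathrm d(P_S\otimes P_T)$. The \emph{symmetrized KL
information} is the sum of the mutual information and the lautum information
\citep{palomar2008}, each of which lies in $[0,\infty]$:
\begin{equation}\label{eq:skl}
\ISKL(T;S):=\E_{P_{S,T}}[\log\rho]+\E_{P_S\otimes P_T}[\log(1/\rho)].
\end{equation}
As in \citet{he2023}, mutual absolute continuity is part of this definition.
Finally, let
\begin{equation}\label{eq:delta}
\E_\Delta[\log\Lambda]:=
\E_{P_{S,U}}[\log\Lambda]-\E_{P_S\otimes P_U}[\log\Lambda].
\end{equation}
We call an expression \emph{defined} if its terms exist in $[-\infty,\infty]$
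and it contains no $\infty-\infty$.

\subsection{Main Results}

\begin{theorem}[\citealp{he2023}, Theorem~1]\label{thm:main}
The Gibbs algorithm \eqref{eq:gibbs} satisfies
\begin{equation}\label{eq:main}
\gen=\frac{1+\eta}{\alpha}
\Big(\E_\Delta[\log\Lambda]+\ISKL(W,U;S)-\ISKL(U;S)\Big)
\end{equation}
whenever the right-hand side is defined.
\end{theorem}

The last clause is implicit in the original statement, since \eqref{eq:main}
has no meaning without it. The complete proof is in Appendix~\ref{app:main}.
Its idea is that, by Bayes' rule,
\[
P(s\mid u,w)\ \propto\ P(s\mid u)\,\frac{e^{-\beta\LE(w,s)}}{\Lambda(s,u)}
\qquad\text{as a function of }s.
\]
Each of the four functions of $s$ in this relation accounts for one term of
\eqref{eq:main}.

The right-hand side of \eqref{eq:main} is usually not defined for a
deterministic rule $\hat Y_j=\varphi(S,X_j)$. Indeed, the event that all
pseudo-labels obey the rule is certain under $P_{S,U}$. It is not certain under
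$P_S\otimes P_U$ if two independently trained rules disagree on a fresh feature
with positive probability. Both lautum informations are then infinite. The next
statement avoids this difficulty. From now on, $S'$ is a copy of $S$ that is
independent of $(S,U,W)$.

\begin{proposition}\label{prop:hard}
Let $\kappa:=\E[D(G_{S,U}\|G_{S',U})]\in[0,\infty]$, where $D$ is the KL
divergence. For every joint law $P_{S,U}$,
\begin{equation}\label{eq:hard}
\gen=\frac{1+\eta}{\alpha}\big(\E_\Delta[\log\Lambda]+\kappa\big)
\end{equation}
whenever the right-hand side is defined. Moreover,
\begin{equation}\label{eq:split}
\kappa=I(W;S\mid U)+\E[D(P_{W|U}\|G_{S',U})],
\end{equation}
and $\ISKL(W,U;S)=\ISKL(U;S)+\kappa$ whenever $\ISKL(U;S)$ is defined.
\end{proposition}

The proof is in Appendix~\ref{app:hard}; it is not needed for
Theorem~\ref{thm:main}. The right-hand side of \eqref{eq:split} is the
expression that \citet[Eq.~(7)]{he2023} substitute for the difference of
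informations. Proposition~\ref{prop:hard} thus justifies its use for
deterministic pseudo-labels as well.

\subsubsection{Comparison with the Original Proof}\label{sec:compare}

The proof in \citet[Appendix~B]{he2023} is already short, and both proofs rest
on the product form of the Gibbs density. Ours removes two of its ingredients.
\begin{itemize}
\item \textbf{The auxiliary representation.} The original proof uses
\[
\ISKL(T;S)=\E_{P_{S,T}}[\log P_{T|S}]-\E_{P_S\otimes P_T}[\log P_{T|S}],
\]
the key step of the supervised proof of \citet{aminian2021}, once with
$T=(W,U)$ and once with $T=U$. We use only the definition \eqref{eq:skl}.

\item \textbf{The cancellation of expectations.} Counting those inside this
representation, the original proof cancels the expectations of four quantities
absent from the theorem: $\log P_{W,U}$, $\log P_U$, $\log\pi(W)$ and
$\LE(W,U)$. Each cancellation calls for an integrability check or a regrouping.
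For instance, take a bounded loss, independent datasets and a discrete prior of
infinite entropy. Then $g$ is bounded above and away from zero, so all terms of
\eqref{eq:main} are finite, while $\E[\log\pi(W)]=-\infty$. In our proof, every
factor that does not involve $s$ disappears in a single division, and only the
terms of \eqref{eq:main} are averaged.
\end{itemize}

\section{An Application to Mean Estimation}

Consider the example of \citet[Section~4]{he2023}. Labels and pseudo-labels lie
in $\{-1,+1\}$, the labeled samples are i.i.d.\ with
$\Cov[Y_iX_i]=\sigma^2I_d$, and all features have the same law. The loss is
$l(w,(x,y))=\|w-yx\|^2$, and $\pi$ is Lebesgue measure on $\R^d$. Put
\[
A:=\frac1n\sum_{i=1}^nY_iX_i,\qquad
B:=\frac1m\sum_{j=n+1}^{n+m}\hat Y_jX_j,\qquad
M:=\frac{A+\eta B}{1+\eta}.
\]
Completing the square shows that $G_{S,U}=\mathcal N(M,I_d/(2\alpha))$. It also
shows that $\log\Lambda(S,U)$ equals $\alpha\|M\|^2$ plus an integrable
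function of $S$ and an integrable function of $U$, which do not contribute to
\eqref{eq:delta}. With $A'$ computed from $S'$, we get
\[
\kappa=\frac{\alpha\,\E\|A-A'\|^2}{(1+\eta)^2}
=\frac{2\alpha\sigma^2d}{(1+\eta)^2n},
\qquad
\E_\Delta[\log\Lambda]=\frac{2\alpha\eta}{(1+\eta)^2}\tr\Cov[A,B].
\]
For $\eta=m/n$, Proposition~\ref{prop:hard} gives
\[
\gen=\frac{2\sigma^2d}{n+m}+\frac{2m}{n+m}\tr\Cov[A,B].
\]
When the pairs $(Y_iX_i,\hat Y_jX_j)$ all have the same law, this is Eq.~(12)
of \citet{he2023}. The derivation applies in particular to their deterministic
rule $\hat Y_j=\operatorname{sgn}(A^\top X_j)$.

\section{Concluding Remarks}

The formula of \citet{he2023} is the average of an identity that holds for
almost every realization of the data, the ghost sample and the hypothesis. This
explains its shape. The two informations are the mean log-likelihood ratios of
the true labeled dataset against the ghost, before and after $W$ is revealed to
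an observer who knows $U$. The evidence supplied by $W$ consists of the gap in
empirical risk and a ratio of partition functions, and these give the other two
terms.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $r(s,u)$ and $q(s,u,w)$ be the positive densities $\rho$ in \eqref{eq:skl}
for $T=U$ and $T=(U,W)$. The triple $(S,U,W)$ has density $rg$ with respect to
$P_S\otimes P_U\otimes\pi$, so $q=rg/\!\int rg\,\mathrm dP_S$. By
\eqref{eq:gibbs}, $\Lambda q/r$ therefore equals $e^{-\beta\LE(w,s)}$ times a
factor that does not depend on $s$. Dividing its value at $(S,U,W)$ by its
value at $(S',U,W)$ and taking logarithms gives, almost surely,
\begin{equation}\label{eq:key}
\beta\big(\LE(W,S')-\LE(W,S)\big)
=\log\frac{\Lambda(S,U)}{\Lambda(S',U)}
+\log\frac{q(S,U,W)}{q(S',U,W)}
-\log\frac{r(S,U)}{r(S',U)}.
\end{equation}
Since $(S',U,W)\sim P_S\otimes P_{U,W}$, the three logarithms have means
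$\E_\Delta[\log\Lambda]$, $\ISKL(W,U;S)$ and $\ISKL(U;S)$, by the definitions
\eqref{eq:delta} and \eqref{eq:skl}. By hypothesis these combine without
$\infty-\infty$, so the left-hand side has a mean too. Averaging over $S'$
first shows that this mean is $\beta\,\gen$, which proves \eqref{eq:main}.
\qed

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

Let $R:=\log\big(g(S,U,W)/g(S',U,W)\big)$. Given $(S,S',U)$, the hypothesis $W$
has law $G_{S,U}$. Hence $\E[e^{-R}]=1$, so the negative part of $R$ is
integrable, and averaging over $W$ first gives $\E[R]=\kappa$. By
\eqref{eq:gibbs},
\[
\beta\big(\LE(W,S')-\LE(W,S)\big)=\log\frac{\Lambda(S,U)}{\Lambda(S',U)}+R,
\]
and taking means as in Appendix~\ref{app:main} gives \eqref{eq:hard}.

Next, $\bar g(u,w):=\int g(s,u,w)\,P_{S|U=u}(\mathrm ds)$ is the $\pi$-density
of $P_{W|U=u}$, and
\[
R=\log\frac{g(S,U,W)}{\bar g(U,W)}+\log\frac{\bar g(U,W)}{g(S',U,W)}.
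\]
The means of these two terms are the two divergences in \eqref{eq:split}. Both
lie in $[0,\infty]$, so they may be added.

Finally, suppose that $\ISKL(U;S)$ is defined, with density $r>0$. Then
$q=rg/\!\int rg\,\mathrm dP_S$ is positive almost everywhere, so
$\ISKL(W,U;S)$ is defined, and
\[
\log\frac{q(S,U,W)}{q(S',U,W)}=\log\frac{r(S,U)}{r(S',U)}+R.
\]
Taking means, all of which lie in $[0,\infty]$, gives the last claim. \qed

\end{document}
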